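\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Real}{\operatorname{Re}}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Binomial Law Determines How Far Hidden Quantum Markov Models Can Outperform Classical HMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden quantum Markov models (HQMMs) have been reported to fit ordinary sequence data better than hidden Markov models (HMMs). Known separations between the two classes mostly concern exact generation, and they do not say how much likelihood a quantum latent state can gain. We determine how many hidden states an HMM needs in order to match the best HQMM of dimension $d$, within $\varepsilon$ nats per symbol, on every stationary source over a fixed alphabet. The answer is
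\[
\binom{d+\lceil 1/\varepsilon\rceil}{d}^{\Theta(1)},
\]
uniformly in all large $d$ and all small $\varepsilon$. The cost is therefore $d^{\Theta(1/\varepsilon)}$ at fixed accuracy, $2^{\Theta(d)}$ at accuracy $1/d$, and $\varepsilon^{-\Theta(d)}$ at very fine accuracy. The upper bound holds for every individual sequence. The lower bound is attained on binary data generated by a finite classical HMM, and it applies to every choice of HMM parameters. We also obtain an exponential separation in relative entropy rate for binary data generated by an HQMM. The main tool is a pair of moment inequalities on the unitary group, which quantify how fast a bounded classical memory loses track of a randomly rotated quantum state.
\end{abstract}

\tableofcontents

\section{Introduction}

A hidden Markov model (HMM) passes information from the past of a sequence to its future through one of $N$ hidden states. A hidden quantum Markov model (HQMM) passes it through a $d\times d$ density matrix \citep{monras2010}. The quantum class contains the classical class of the same dimension, and several methods fit it to data \citep{srinivasan2018,adhikary2020}. Most recently, \citet{ning2026} trained HQMMs with Newton--Schulz iterations and reported gains over HMMs on sequences of non-quantum origin, with alphabets of four or six letters. An experiment of this kind compares two fitted models, so it cannot separate the effect of the model class from that of the optimizer. The underlying question is about the classes: how many states must an HMM have to be sure of matching the per-symbol log-likelihood of a $d$-dimensional HQMM, whatever produced the data?

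Most earlier theory addresses exact generation. There are spectral memory bounds and quadratic separations \citep{zonnios2024,slim2026}, and some HQMM processes have no finite HMM at all \citep{fanizza2024}. The closest separation for sequence models is due to \citet{gao2022}. They show that $d^{\Omega(\log d)}$ hidden states can be needed to reproduce the \emph{support} of a quantum model, and they point out that this error criterion is not robust. Robust separations are known for other tasks. \citet{montanaro2019} proves that simulating a measurement on a transmitted $d$-dimensional state takes $\Omega(d)$ bits of communication, and \citet{chaturvedi2027} compares qubits with bits for answering questions without feedback. In the opposite direction, the short-memory theorem of \citet{sharan2018}, combined with Holevo's bound, approximates an HQMM-generated process within $\varepsilon$ by a Markov chain with $d^{O(1/\varepsilon)}$ states. We are not aware of a previous matching lower bound for the log-likelihood problem in any range of $\varepsilon$.

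Two difficulties stand between communication bounds and likelihood bounds. First, the gain is divided by the length of the sequence. A hard instance must therefore be short, and the quantum model must process it letter by letter, with no memory to spare for a clock. Second, an HMM assigns probabilities to the inputs of a task as well as to its outputs, so it can shift mass toward the inputs that it handles well. Such reweighting can lower a two-party cost from order $d$ to order $\sqrt d$ \citep[Section~1.4]{montanaro2019}.

This paper overcomes both difficulties with a model that rotates its latent state by randomly chosen gates, announces the gates, and measures at a random time. Its main results are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} shows that the number of classical states needed for accuracy $\varepsilon$ is $\binom{d+\lceil1/\varepsilon\rceil}{d}^{\Theta(1)}$. No relation between $d$ and $\varepsilon$ is assumed. The hard sources are binary and are generated by finite classical HMMs.
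\item Proposition~\ref{prop:upper} gives the upper bound in a pointwise form. One HMM, built from the HQMM without reference to the data, nearly matches its likelihood on every sequence.
\item Corollary~\ref{cor:poly} treats the comparison at equal or polynomially related sizes. Against HMMs with $d^\gamma$ states, the largest possible gain is of order $1/\gamma$ nats per symbol.
\item Theorem~\ref{thm:realizable} shows that exponentially many states can also be needed when the data come from the HQMM itself.
\end{itemize}

The gates are the bounded-degree expanders on the unitary group of \citet{anshu2026}, which rest on the spectral gap theorem of \citet{baer2026}. Bounding a short classical message one harmonic level at a time is the method of \citet{gavinsky2008}. Level inequalities on compact Lie groups were developed by \citet{ellis2024} and applied to communication by \citet{arunachalam2023}. Chaining many rounds to pass the $\sqrt d$ barrier is in the spirit of $k$-fold Forrelation \citep{aaronson2018}. The main new analytic ingredient is the second inequality of Lemma~\ref{lem:moments}. It gives decay that is exponential in the level even when the classical memory holds many more than $d$ bits.

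Section~\ref{sec:background} fixes the two model classes and the loss. Section~\ref{sec:law} describes the separating model and states the guarantees. Section~\ref{sec:conclusion} lists what remains open, and all proofs are in Appendix~\ref{sec:proofs}.

\section{From HMMs to HQMMs}
\label{sec:background}

Subsections~\ref{sec:hmm} and~\ref{sec:hqmm} define the models, and Subsection~\ref{sec:metric} defines the quantity to be determined. The alphabet has $s\ge2$ letters and logarithms are natural. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Hidden Markov Models}
\label{sec:hmm}

An \emph{edge-emitting} HMM with $N$ states consists of a probability vector $x_0$ and nonnegative $N\times N$ matrices $T_y$, one for each letter, whose sum is column-stochastic. Its likelihood is
\[
H(y_1\cdots y_T)=\mathbf 1^{\top}T_{y_T}\cdots T_{y_1}x_0 .
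\]
The usual \emph{state-emitting} HMM, in which each letter is drawn from the current state, is a special case. Our upper bound constructs a state-emitting model and our lower bounds hold for all edge-emitting models. The results are thus valid under either convention.

\subsection{Hidden Quantum Markov Models}
\label{sec:hqmm}

An HQMM of dimension $d$ consists of a $d\times d$ density matrix $\rho_0$ and maps $\mathcal K_y(\rho)=\sum_iK_{y,i}\rho K_{y,i}^\dagger$ with $\sum_{y,i}K_{y,i}^\dagger K_{y,i}=\I$. Its likelihood is
\[
Q(y_1\cdots y_T)=\tr\bigl(\mathcal K_{y_T}\circ\cdots\circ\mathcal K_{y_1}(\rho_0)\bigr).
\]
The number of Kraus operators is unrestricted. The maps do not depend on time, and any classical register that the model uses counts toward $d$.

\subsection{Evaluation Metric}
\label{sec:metric}

For a stationary source $P$ and a model $H$ of either kind, the loss per symbol is
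\[
\Loss(P,H)=\limsup_{T\to\infty}\frac1T\,\E_P\bigl[-\log H(Y_1\cdots Y_T)\bigr].
\]
In its positive range, the description accuracy used in HQMM benchmarks is the empirical version of $1-\Loss/\log s$.

\begin{definition}
The largest quantum advantage is
\[
G_s(d,N)=\sup_P\Bigl[\inf_H\Loss(P,H)-\inf_Q\Loss(P,Q)\Bigr].
\]
Here $P$ ranges over stationary sources, $H$ over HMMs with at most $N$ states, and $Q$ over HQMMs of dimension at most $d$. The matching size $N_s(d,\varepsilon)$ is the least integer $N$ with $G_s(d,N)\le\varepsilon$.
\end{definition}

\section{The Binomial Law for HQMM Likelihoods}
\label{sec:law}

Subsection~\ref{sec:model} builds the HQMM and the classical source used in the lower bound. Subsection~\ref{sec:guarantees} states the results.

\subsection{The Separating Model}
\label{sec:model}

\citet[Corollary~2.18]{anshu2026} construct expanders on $\mathrm{SU}(D)$ whose degree and spectral gap are bounded independently of $D$. Adding inverses and copies of the identity, and then taking all products of a fixed length, puts their result in the following form.

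\begin{fact}[\citealp{anshu2026}]
\label{fact:gap}
There is an absolute constant $b$ such that, for every power of two $D\ge8$, there are gates $U_a\in\mathrm U(D)$, $a\in\{0,1\}^b$, with
$\|2^{-b}\sum_a\pi(U_a)\|\le 1/e$
for every nontrivial irreducible unitary representation $\pi$ of $\mathrm{PU}(D)$.
\end{fact}

For a word $w=a_1\cdots a_n$ of gate labels, put $U_w=U_{a_n}\cdots U_{a_1}$. Let $w$ be uniform and let $U$ be Haar distributed. Then every finite-dimensional unitary representation $\pi$ of $\mathrm{PU}(D)$ satisfies
\begin{equation}
\label{eq:gap}
\bigl\|\E_w\pi(U_w)-\E_U\pi(U)\bigr\|\le e^{-n}.
\end{equation}

\subsubsection{The Rotate-and-Measure HQMM}

Fix a power of two $D\ge 8$, integers $j\ge1$ and $m\ge2$, and a unit vector $\psi\in\C^D$. The quantum register is the symmetric subspace $\operatorname{Sym}^j(\C^D)$, of dimension $D_j=\binom{D+j-1}{j}$. For a unit vector $\phi$, let $[\phi]_j$ be the projector onto $\phi^{\otimes j}$. By Schur's lemma, $\E_U[U\psi]_j=\I/D_j$.

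We choose unit vectors $\phi_z$, indexed by the set $\mathcal Z$ of all binary strings of some length, such that the average $\bar\Phi$ of the $[\phi_z]_j$ satisfies $\bar\Phi\preceq 2\I/D_j$. For $j=1$ we take an orthonormal basis. For $j\ge2$ we take $\phi_z=U_z\psi$, with $z$ ranging over gate words of length $\lceil\log D_j\rceil$. In that case \eqref{eq:gap}, applied to conjugation on operators, gives $\|\bar\Phi-\I/D_j\|_F\le1/D_j$. The operators
\[
E_z=\frac1{|\mathcal Z|}\Bigl(\I+\frac{D_j}{4}\bigl([\phi_z]_j-\bar\Phi\bigr)\Bigr)
\]
are positive semidefinite and sum to $\I$, so they define a measurement. The model $Q$ repeats Algorithm~\ref{alg:model} forever, emitting one bit per time step.

\begin{algorithm}
\caption{One block of the rotate-and-measure HQMM}
\label{alg:model}
\begin{algorithmic}[1]
\State Set the register to $[\psi]_j$
\While{a fresh coin with heads probability $1-1/m$ shows heads}
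\State Emit $0$, followed by $b$ uniform bits forming a label $a$
\State Apply $U_a^{\otimes j}$ to the register
\EndWhile
\State Emit $1$, measure $\{E_z\}$, and emit the bits of the outcome $z$
\end{algorithmic}
\end{algorithm}

Inside the loop, the memory holds the register and one of $2^b$ control states, which record the part of the label emitted so far. After the measurement it holds only the unemitted part of $z$. Hence $Q$ is a binary HQMM of dimension at most $2^bD_j+2|\mathcal Z|$. For an absolute constant $C_0\ge1$,
\begin{equation}
\label{eq:dim}
\dim Q\le C_0D\quad\text{if }j=1,\qquad\qquad \dim Q\le D_j^{C_0}\quad\text{for all }j .
\end{equation}

The possible blocks form a prefix-free set. A block has $n$ gates with probability $p_n=m^{-1}(1-1/m)^n$, and it is then a pair $(w,z)$ in $\Omega_n=(\{0,1\}^b)^n\times\mathcal Z$. Densities and expectations on $\Omega_n$ always refer to the uniform distribution. Define the overlap
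\[
x(w,z)=|\langle\phi_z,U_w\psi\rangle|^2 .
\]
Given $n$, the density of $(w,z)$ under $Q$ is
\begin{equation}
\label{eq:density}
|\mathcal Z|\tr\bigl(E_z[U_w\psi]_j\bigr)\ \ge\ \frac12+\frac{D_j}{4}\,x^j .
\end{equation}

\subsubsection{The Tilted Classical Source}

Fix an integer $R\ge j$. The \emph{tilted source} $P$ is the stationary concatenation of independent blocks with the following law. The number $n$ of gates has distribution $p_n$. Given $n$, the pair $(w,z)$ has density
\[
g_n=\begin{cases}x^R/\E x^R,& m\le n<2m,\\ 1,&\text{otherwise.}\end{cases}
\]
A finite irreducible HMM generates $P$. It stores the current block as long as that block has fewer than $2m$ gates. After that, the number of remaining gates is geometric and the labels and outcome are uniform, so it only needs its position within a label or outcome. In particular $P$ is ergodic.

The tilt concentrates the data on overlaps of order $R/D$, which gives $Q$ a gain of about $j\log(R/j)$ nats on each tilted block. The work lies in showing that a small HMM cannot find these rare blocks.

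\subsection{Mathematical Guarantees}
\label{sec:guarantees}

For $d\ge2$ and $0<\varepsilon\le1$, let
\[
\Psi(d,\varepsilon)=
\begin{cases}
\varepsilon^{-1}\log(2d\varepsilon),&\varepsilon\ge1/d,\\
d\log\bigl(2/(d\varepsilon)\bigr),&\varepsilon\le1/d .
\end{cases}
\]
The inequalities $(n/k)^k\le\binom nk\le(en/k)^k$, used with $k=\min\{d,\lceil1/\varepsilon\rceil\}$, show that $\Psi(d,\varepsilon)$ is within absolute constant factors of $\log\binom{d+\lceil1/\varepsilon\rceil}{d}$.

Proposition~\ref{prop:upper} converts any HQMM into an HMM that is almost as good on all data. It is proved in Appendix~\ref{app:upper}.

\begin{proposition}
\label{prop:upper}
Let $d\ge2$ and $0<\varepsilon\le1$. For every HQMM $Q$ of dimension at most $d$ there is a state-emitting HMM $H$ with at most $s^{C\Psi(d,\varepsilon)}$ states such that, for every word,
\[
H(y_1\cdots y_T)\ \ge\ (2d)^{-2}e^{-\varepsilon T}\,Q(y_1\cdots y_T).
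\]
\end{proposition}

Theorem~\ref{thm:main} shows that this conversion is optimal up to the constant in the exponent. It is proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C,d_0,\varepsilon_0>0$ such that, for all $s\ge2$, $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$,
\[
\binom{d+\lceil1/\varepsilon\rceil}{d}^{c}\ \le\ N_s(d,\varepsilon)\ \le\ \binom{d+\lceil1/\varepsilon\rceil}{d}^{C\log s}.
\]
The lower bound is attained on a stationary ergodic binary source generated by a finite HMM.
\end{theorem}

\begin{corollary}
\label{cor:poly}
For $\gamma\ge1$ and $d\ge C\gamma^2$, one has $c/\gamma\le G_s(d,d^\gamma)\le C_s/\gamma$, where $C_s$ depends only on $s$.
\end{corollary}

Theorem~\ref{thm:realizable} covers data generated by the quantum model. It is proved in Appendix~\ref{app:realizable}.

\begin{theorem}
\label{thm:realizable}
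There are absolute constants $c,d_0>0$ such that the following holds for all $d\ge d_0$ and $M\ge2$. Some binary HQMM of dimension at most $d$ generates a stationary ergodic process $P$ for which every HMM $H$ with at most $M^{cd}$ states satisfies
\[
\limsup_{T\to\infty}\frac1T\operatorname{KL}\bigl(P_{1:T}\,\|\,H_{1:T}\bigr)\ \ge\ \frac{c}{Md\log d}.
\]
\end{theorem}

\begin{remark}[Reading the bounds]
At equal size, an HQMM can gain a constant number of nats per symbol over every HMM. For large $d$ this remains true against $d^2$ states, the real dimension of the space of Hermitian matrices, and against any fixed power of $d$. An advantage that survives $2^{\Omega(d)}$ states exists, but its size is $O(1/d)$ per symbol. By Theorem~\ref{thm:realizable} and Proposition~\ref{prop:upper}, the binomial law also holds for HQMM-generated sources once $\varepsilon\le1/(d\log^2d)$.
\end{remark}

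\begin{remark}[Relation to benchmarks]
The constants are not optimized, and the lower bounds say nothing about the dimensions $d\le8$ tested by \citet{ning2026}. Our sources also have more hidden states than the competing HMMs. This is necessary, since no normalized model has smaller expected loss than the true generator. A gain measured at or above the generator's own size must come from the baseline fit, from sampling error, or from inexact trace preservation.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Measured by log-likelihood over a fixed alphabet, a quantum latent space of dimension $d$ is worth $\binom{d+\lceil1/\varepsilon\rceil}{d}^{\Theta(1)}$ classical states in the worst case. The full advantage already appears on binary data from a classical source, and no HMM training method can remove it.

Three questions remain. The constant in the exponent is not determined. For HQMM-generated data, the order of the exponent is not determined when $\varepsilon>1/(d\log^2d)$. Finally, the results concern the best parameters in each class, and they do not show that a training algorithm finds the separating HQMM.

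\appendix
\section{Proofs}
\label{sec:proofs}

Subsection~\ref{app:upper} proves the upper bound. Subsection~\ref{app:main} proves Theorem~\ref{thm:main} and its corollary. Subsection~\ref{app:realizable} reuses the same lemmas for Theorem~\ref{thm:realizable}.

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Lemma~\ref{lem:cover} dominates every density matrix by a mixture drawn from a short list. It uses random spherical caps, as in the classical protocol of \citet{raz1999}.

\begin{lemma}
\label{lem:cover}
Let $0<\zeta<1$, $\eta=\zeta(1-\zeta)/3$ and $J=\lceil2d(1-\zeta)^{-2d}\log(3/\eta)\rceil$. There are $d\times d$ density matrices $\sigma_1,\dots,\sigma_J$ such that every density matrix $\rho$ satisfies $\zeta\rho\preceq\sigma$ for some $\sigma$ in their convex hull.
\end{lemma}

\begin{proof}
Take an $\eta$-net of the unit sphere of $\C^d$ with at most $(3/\eta)^{2d}$ points. A uniform unit vector has squared overlap at least $\zeta(2-\zeta)$ with a given unit vector with probability $(1-\zeta)^{2d-2}$. By a union bound, there are unit vectors $v_1,\dots,v_J$ such that each net point has this overlap with some $v_i$. Since $\sqrt{\zeta(2-\zeta)}-\eta\ge\sqrt\zeta$, every unit vector has squared overlap at least $\zeta$ with some $v_i$.

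Put $\sigma_i=v_iv_i^\dagger$. Applying the overlap bound to a top eigenvector of a density matrix $W$ gives $\max_i\tr(W\sigma_i)\ge\zeta\|W\|\ge\zeta\tr(W\rho)$. By the minimax theorem, some $\sigma$ in the convex hull satisfies $\tr(W(\sigma-\zeta\rho))\ge0$ for every density matrix $W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may assume that $Q$ has dimension exactly $d$. Fix $\zeta$ and a length $L$. For a word $v$ of $L$ letters, let $\mathcal K_v$ be the corresponding composition of operations. Lemma~\ref{lem:cover} gives nonnegative numbers $A_v(i',i)$ with
\[
\zeta\,\mathcal K_v(\sigma_i)\preceq\sum_{i'}A_v(i',i)\,\sigma_{i'},\qquad
\sum_{i'}A_v(i',i)=\tr\mathcal K_v(\sigma_i).
\]
It also gives a probability vector $x_0$ with $\zeta\rho_0\preceq\sum_ix_0(i)\sigma_i$. By trace preservation, $\sum_{v,i'}A_v(i',i)=1$.

Let $H$ draw $i$ from $x_0$ and then repeatedly choose $(v,i')$ with probability $A_v(i',i)$, emit $v$, and replace $i$ by $i'$. Its state is $(i',v)$ together with a position in $v$, so it is state-emitting with $JLs^L$ states. Since the maps $\mathcal K_v$ preserve the order $\preceq$, induction gives $H\ge\zeta^{k+1}Q$ on words of length $kL$. Summing over completions gives $H\ge\zeta^{2+T/L}Q$ on words of any length $T$.

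If $\varepsilon\ge1/d$, take $\zeta=1/(2d\varepsilon)$ and $L=\lceil\Psi(d,\varepsilon)\rceil$. Then $\log J\le2/\varepsilon+C\log d\le C\Psi$, because $\log d\le\log(2d\varepsilon)+1/\varepsilon$. If $\varepsilon<1/d$, take $\zeta=e^{-d\varepsilon}$ and $L=d$. Then $1-\zeta\ge d\varepsilon/2$, and again $\log J\le C\Psi$. In both cases $\zeta^{1/L}\ge e^{-\varepsilon}$, $\zeta\ge1/(2d)$ and $L\le C\Psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use the following standard representation theory. Let $\mathcal T(r_1,r_2)$ be the space of tensors in $(\C^D)^{\otimes r_1}\otimes(\overline{\C^D})^{\otimes r_2}$ that are symmetric within each of the two groups of factors and vanish under contraction between the groups. We call $r=r_1+r_2$ the \emph{degree} and the tensor factors the \emph{legs}. This space is the irreducible representation of $\mathrm U(D)$ with highest weight $(r_1,0,\dots,0,-r_2)$. Its Casimir eigenvalue is
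\begin{equation}
\label{eq:casimir}
\lambda=r_1(D+r_1-1)+r_2(D+r_2-1)\in[rD,\ rD+r^2].
\end{equation}
Write $\pi_\ell$ for the representation on $\mathcal T(\ell,\ell)$. It factors through $\mathrm{PU}(D)$ and has dimension at most $D_\ell^2$. The conjugation action on operators on $\operatorname{Sym}^R(\C^D)$ is $\pi_0\oplus\pi_1\oplus\dots\oplus\pi_R$.

Lemma~\ref{lem:moments} bounds the Haar moments of a matrix coefficient. The first bound is useful when $p\ell\ll D$ and the second when $p\ell\ge D$.

\begin{lemma}
\label{lem:moments}
There is an absolute constant $c_0\in(0,\frac12]$ with the following property. Let $u,v\in\mathcal T(\ell,\ell)$ be unit vectors with $\ell\ge1$, let $F(U)=\Real\langle u,\pi_\ell(U)v\rangle$, and let $p\ge2$ be even. Then
\begin{align}
\E_UF^p&\le(4p\ell/D)^{p\ell},\label{eq:low}\\
\E_UF^p&\le8\,(1+p\ell/D)^{-c_0D}\qquad\text{if }4\ell^2\le D.\label{eq:high}
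\end{align}
\end{lemma}

\begin{proof}
In this proof, expectations and $L^p$ norms refer to Haar measure on $\mathrm U(D)$. Let $\beta_r$ be the maximum of $\|\Real\langle u,\pi(\cdot)v\rangle\|_p$ over unit vectors $u,v$ in a common space $\mathcal T(r_1,r_2)$ of degree $r$. Then $\beta_0=1$ and $0<\beta_r\le1$. We bound $\beta_{2\ell}$.

Let $(X_a)$ be a Frobenius-orthonormal basis of the skew-Hermitian matrices. It is also a complex orthonormal basis of all matrices, and $\sum_aX_a^\dagger X_a=D\,\I$. Put
\[
\partial_af(U)=\tfrac{d}{dt}f(e^{tX_a}U)\big|_{t=0},\qquad |\nabla f|^2=\sum_a|\partial_af|^2,\qquad \Delta=\sum_a\partial_a^2 .
\]
The Laplacian $\Delta$ commutes with each $\partial_a$. A matrix coefficient $f$ of $\mathcal T(r_1,r_2)$ satisfies $\Delta f=-\lambda f$, and hence $\Delta|f|^2=-2\lambda|f|^2+2|\nabla f|^2$.

\emph{Step 1: derivatives are controlled by lower degrees.}
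Let $f=\langle u,\pi(\cdot)v\rangle$ with unit vectors $u,v$ of degree $r\ge1$, and let $F=\Real f$. Given a set $J$ of legs and indices $I\in\{1,\dots,D\}^J$, let $u_I$ be the slice of $u$ obtained by fixing those indices. Slices are again symmetric and vanish under contraction, and they have degree $r-|J|$. Define
\[
S_J(U)=\sum_{I,I'}|\langle u_I,\pi(U)v_{I'}\rangle|^2 .
\]
Let $S_i$ be the average of $S_J$ over the sets with $|J|=i$, and let $S_i=0$ for $i>r$. We have $\sum_{I,I'}\|u_I\|^2\|v_{I'}\|^2=1$. Splitting into real and imaginary parts and using the triangle inequality in $L^{p/2}$ therefore gives
\begin{equation}
\label{eq:slices}
\|S_i\|_{p/2}\le2\beta_{r-i}^2\qquad(1\le i\le r).
\end{equation}

The derivative $\partial_af$ is a sum of one term for each leg $e$. That term is $\sum_{I,I'}(X_aU)_{II'}\langle u_I,\pi(U)v_{I'}\rangle$, with $X_aU$ conjugated if $e$ is in the second group. By Parseval's identity, its squared moduli sum over $a$ to $S_{\{e\}}$. Likewise $\partial_{a'}\partial_af$ is a sum of one term for each ordered pair of legs $(e,e')$. For $e\ne e'$, the squared moduli sum over $a,a'$ to $S_{\{e,e'\}}$. For $e=e'$, the matrix $X_aU$ is replaced by $X_aX_{a'}U$, and they sum to $DS_{\{e\}}$. The Cauchy--Schwarz inequality now gives
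\begin{equation}
\label{eq:derivs}
|\nabla f|^2\le r^2S_1,\qquad
\sum_{a,a'}|\partial_{a'}\partial_af|^2\le2Dr^2S_1+2r^4S_2 .
\end{equation}
The same bounds hold with $F$ in place of $f$ on the left.

\emph{Step 2: proof of \eqref{eq:low}.}
Integration by parts gives
\begin{equation}
\label{eq:parts}
\lambda\,\E F^p=(p-1)\,\E\bigl[F^{p-2}|\nabla F|^2\bigr].
\end{equation}
By H\"older's inequality and \eqref{eq:casimir}, \eqref{eq:slices} and \eqref{eq:derivs}, this implies $rD\|F\|_p^2\le2pr^2\beta_{r-1}^2$. Thus $\beta_r^2\le(2pr/D)\beta_{r-1}^2$, and so $\beta_r\le(2pr/D)^{r/2}$. Taking $r=2\ell$ proves \eqref{eq:low}.

\emph{Step 3: a small gradient stays small under the heat flow.}
Assume $r^2\le D$. Let $\mathsf P_t=e^{t\Delta/D}$ be the heat semigroup, which is self-adjoint and preserves positivity. Put $V=\sum_{i\ge1}8^{-i}S_i$. We claim that, pointwise,
\begin{equation}
\label{eq:heat}
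\mathsf P_t|\nabla F|^2\le e^{-2rt}\bigl(|\nabla F|^2+Ctr^2V\bigr)\qquad(0\le t\le1).
\end{equation}
Apply the first bound of \eqref{eq:derivs}, which is homogeneous in $u$ and $v$, to every pair of slices. Summing and averaging gives
\[
D^{-1}\Delta S_i\le-2(r-i)S_i+2S_{i+1}.
\]
The functions $\xi_i(t)=e^{2(r-i)t}\,\mathsf P_tS_i$ therefore satisfy $\xi_i'\le2e^2\xi_{i+1}$ on $[0,1]$. Gr\"onwall's inequality gives $\sum_{i\ge1}8^{-i}\xi_i(t)\le CV$, and in particular $e^{2rt}\,\mathsf P_t(S_1+S_2)\le CV$. Each $\partial_aF$ is an eigenfunction of $\Delta$ with eigenvalue $-\lambda$, so the second bound of \eqref{eq:derivs} gives
\[
D^{-1}\Delta|\nabla F|^2\le-2r|\nabla F|^2+4r^2(S_1+S_2).
\]
Hence $\frac d{dt}\bigl(e^{2rt}\,\mathsf P_t|\nabla F|^2\bigr)\le Cr^2V$, which proves \eqref{eq:heat}.

\emph{Step 4: choice of an extremal coefficient.}
Assume $4\ell^2\le D$, and choose $r\in\{0,\dots,2\ell\}$ to maximize $2^r\beta_r$. If $r\le\ell$, then $\beta_{2\ell}^p\le2^{-p\ell}\le(1+p\ell/D)^{-D/2}$ and \eqref{eq:high} holds. So let $r>\ell$. Let $F$ attain $\beta_r$, and put
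\[
Z=\E F^p=\beta_r^p\ge\beta_{2\ell}^p,\qquad \omega=pr/D\ge p\ell/D .
\]
The choice of $r$ gives $\beta_{r-i}\le2^i\beta_r$. By \eqref{eq:slices}, $\|V\|_{p/2}\le2\beta_r^2$, and H\"older's inequality gives $\E[F^{p-2}V]\le2Z$. By \eqref{eq:parts} and $\lambda\le2rD$, we also have $\E[F^{p-2}|\nabla F|^2]\le4r^2Z/\omega$. On $\{F\ne0\}$ define
\[
W=\frac{\omega r^{-2}|\nabla F|^2+V}{F^2}.
\]
Then $\E[F^pW]\le6Z$, so $\E[F^p\,\mathbf 1\{W\le12\}]\ge Z/2$. Partition $\{W\le12\}$ into the sets
\[
B=\{W\le12,\ \delta/2<\pm F\le\delta\},\qquad \delta=1,\tfrac12,\tfrac14,\dots,
\]
one for each $\delta$ and each sign. Since $\sum_\delta\delta^p\le2$, we obtain $Z\le8\sup_B|B|$, where $|B|$ denotes Haar measure.

\emph{Step 5: each set $B$ is small.}
Assume $|B|>0$ and let $\nu_t=\mathsf P_t\mathbf 1_B/|B|$. For $t>0$ this is a smooth positive density. Its relative entropy $\E[\nu_t\log\nu_t]$ lies between $0$ and $\log(1/|B|)$. By de Bruijn's identity \citep{bakry2014}, the derivative of this entropy is $-\mathcal I_t/D$, where $\mathcal I_t=\E[|\nabla\nu_t|^2/\nu_t]$. Integration by parts and Cauchy--Schwarz give
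\[
\lambda^2\bigl(\E[\nu_tF]\bigr)^2=\bigl(\E\langle\nabla\nu_t,\nabla F\rangle\bigr)^2\le\mathcal I_t\;\E\bigl[\nu_t|\nabla F|^2\bigr].
\]
We have $\mathsf P_tF=e^{-\lambda t/D}F$ with $\lambda/D\le r+1$, and $F$ has constant sign on $B$. Hence $|\E[\nu_tF]|\ge e^{-(r+1)t}\delta/2$. On $B$ we have $|\nabla F|^2\le12\delta^2r^2/\omega$ and $V\le12\delta^2$, so \eqref{eq:heat} gives
\[
\E\bigl[\nu_t|\nabla F|^2\bigr]\le Ce^{-2rt}\delta^2r^2\,(t+1/\omega)\qquad(0<t\le1).
\]
Since $\lambda\ge rD$, it follows that $\mathcal I_t\ge cD^2/(t+1/\omega)$. Therefore
\[
\log\frac1{|B|}\ \ge\ \frac1D\int_0^1\mathcal I_t\,dt\ \ge\ cD\log(1+\omega).
\]
Together with Step~4, this proves \eqref{eq:high}.
\end{proof}

The hidden states at the two ends of a segment let an HMM reweight the gate words in that segment. Lemma~\ref{lem:admissible} shows that a bounded reweighting does not stop the gates from mixing.

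\begin{definition}
A triple $(L,K,\theta)$, with $L\ge\max\{2,\log K\}$ an integer and $0<\theta<1$, is \emph{admissible up to level $R$} if
\[
\bigl\|\E_w[\alpha(w)\,\pi_\ell(U_w)]\bigr\|\le\theta^\ell\qquad(0\le\ell\le R)
\]
for every function $\alpha$ on gate words of length $L$ with $0\le\alpha\le K$ and $\E\alpha\le1$.
\end{definition}

\begin{lemma}
\label{lem:admissible}
\textup{(a)} If $k\ge2$ and $M=D/k\ge1000$, then $(\lceil k\log M\rceil,\,M^{k/8},\,M^{-1/8})$ is admissible up to level $k/2$.

\textup{(b)} If $D$ exceeds an absolute constant and $M\ge2$, then $(\lceil D\log M\rceil,\,M^{c_0D/2},\,M^{-c_0/(8M)})$ is admissible up to level $\sqrt D/2$.
\end{lemma}

\begin{proof}
The case $\ell=0$ is trivial. For $\ell\ge1$, the operator norm is the supremum of $\E_w[\alpha(w)F(U_w)]$ over the functions $F=\Real f$ of Lemma~\ref{lem:moments}. The power $F^p=2^{-p}(f+\bar f)^p$ is a convex combination of matrix coefficients of unit vectors in representations of $\mathrm{PU}(D)$. For even $p$, H\"older's inequality and \eqref{eq:gap} thus give
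\[
\bigl(\E_w[\alpha F]\bigr)^p\le\E_w[\alpha F^p]\le K\bigl(\E_UF^p+e^{-L}\bigr).
\]

For (a), choose an even $p$ with $k\le p\ell\le2k$. By \eqref{eq:low}, $\E_UF^p\le(8/M)^{p\ell}\le M^{-k/2}$. The right side is then at most $2M^{-3k/8}\le M^{-k/4}$. Taking $p$-th roots and using $1/p\ge\ell/(2k)$ gives the claim.

For (b), choose an even $p$ with $MD\le p\ell\le2MD$. By \eqref{eq:high}, the right side is at most $9M^{-c_0D/2}\le M^{-c_0D/4}$. Taking $p$-th roots and using $1/p\ge\ell/(2MD)$ gives the claim.
\end{proof}

Lemma~\ref{lem:noboost} chains $q$ segments. It shows that, outside a very small set, an HMM cannot favor blocks with large overlap.

\begin{lemma}
\label{lem:noboost}
Let $(L,K,\theta)$ be admissible up to level $R$, and let $q\ge1$ and $n\ge qL$. Let $H$ be a binary HMM with $N$ states that gives positive probability to the blocks with $n$ gates, and let $h$ be the density of its conditional law on $\Omega_n$. Then there is a function $h'$ with $0\le h'\le h$ such that
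\[
\E\,\mathbf 1\{h'\ne h\}\le\frac{qN^2}{K},\qquad
D_R\,\E[x^Rh']\le\bigl(1-\theta^{q/2}\bigr)^{-2D}.
\]
\end{lemma}

\begin{proof}
Split $w$ into segments $w_1,\dots,w_q$ of $L$ gates each and a remainder $w'$. For a segment $v$, let $T_v$ be the product of the matrices of $H$ along the bits that encode $v$. Each nonzero function $v\mapsto T_v(i',i)$ is a positive multiple of a density $\alpha_{i'i}$. There are at most $N^2$ such densities. Summing over the hidden states at the segment boundaries writes $h$ as a convex combination of products
\[
\alpha_{i_1i_0}(w_1)\cdots\alpha_{i_qi_{q-1}}(w_q)\,\chi_{i_q}(w',z),
\]
where each $\chi_i$ is a density. Define $h'$ by replacing every $\alpha$ with $\alpha\mathbf 1\{\alpha\le K\}$. Markov's inequality and a union bound give the first claim.

Let $\pi$ be conjugation on operators on $\operatorname{Sym}^R(\C^D)$, and let $\Phi_\ell$ be the component of $[\psi]_R$ in $\pi_\ell$. Put $f_\ell(U)=\langle\Phi_\ell,\pi(U)\Phi_\ell\rangle$. The sum $f=\sum_\ell f_\ell=|\langle\psi,U\psi\rangle|^{2R}$ is nonnegative and has Haar mean $1/D_R$. By Schur orthogonality,
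\[
\frac{\|\Phi_\ell\|^4}{\dim\pi_\ell}=\E_U[f\bar f_\ell]\le\frac{\|\Phi_\ell\|^2}{D_R},
\qquad\text{so}\qquad \|\Phi_\ell\|^2\le\frac{D_\ell^2}{D_R}.
\]
All projectors $[\phi]_R$ are conjugate, so their components have these same norms. Now
\[
x^R=\bigl\langle[U_{w'}^\dagger\phi_z]_R,\ \pi(U_{w_q})\cdots\pi(U_{w_1})[\psi]_R\bigr\rangle .
\]
Integrate this against one truncated product. The segments are independent under the uniform distribution, and each contributes an operator of norm at most $\theta^\ell$ on $\pi_\ell$. Averaging over the products gives
\[
D_R\,\E[x^Rh']\le\sum_{\ell=0}^RD_\ell^2\,\theta^{q\ell}
\le\Bigl(\sum_{\ell\ge0}D_\ell\,\theta^{q\ell/2}\Bigr)^2=\bigl(1-\theta^{q/2}\bigr)^{-2D}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:renewal} passes from one block to the loss per symbol. Here $Q(\mathsf B)$ is the probability of a block $\mathsf B$ under Algorithm~\ref{alg:model}. When $Q$ scores a stationary source, it starts from the maximally mixed state.

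\begin{lemma}
\label{lem:renewal}
Let $P$ be the stationary concatenation of independent copies of a random block $\mathsf B$ whose number of gates has law $p_n$. Let $\mu$ be the mean length of $\mathsf B$ in bits.

\textup{(a)} $\Loss(P,Q)\le\E[-\log Q(\mathsf B)]/\mu$.

\textup{(b)} If $\E[-\log H(\mathsf B)]\ge a$ for every binary edge-emitting HMM $H$ with $N$ states, then $\Loss(P,H)\ge a/\mu$ for every such $H$.
\end{lemma}

\begin{proof}
The expected number of blocks that start in $\{1,\dots,T\}$ is $T/\mu$. Given the past, each has the law of $\mathsf B$. The block that covers a fixed time is length-biased, so its expected length is finite.

For (a), every density matrix is at most $\I$. Hence $Q(Y_1\cdots Y_T)$ is at least $1/\dim Q$ times the product of the $Q$-probabilities of the complete blocks that meet $\{1,\dots,T\}$. At most one of these starts before time $1$. By \eqref{eq:density}, $-\log Q(\mathsf B)\le|\mathsf B|\log m+\log2$, so that block adds a bounded amount to the expected loss.

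For (b), replace each $T_y$ by $(1-2\delta)T_y+\delta\I$. This raises the loss by at most $-\log(1-2\delta)$ per symbol, and it makes every predictive probability at least $\delta$. Conditioned on the past, the new model is again an $N$-state HMM, started from its filtering distribution. Each block that starts in $\{1,\dots,T\}$ therefore has conditional expected loss at least $a$. Losses are nonnegative, and the part of the last block beyond time $T$ has bounded expected loss. Let $T\to\infty$ and then $\delta\to0$.
\end{proof}

Lemma~\ref{lem:advantage} combines these estimates for the tilted source.

\begin{lemma}
\label{lem:advantage}
There is an absolute constant $C_1\ge2$ with the following property. Let $(L,K,\theta)$ be admissible up to level $R$, let $m=qL$ for a positive integer $q$, and suppose
\[
C_1j\le R\le D,\qquad \theta^{q/2}\le\frac{j}{2D},\qquad C_1N^2D_R\,qm\le K .
\]
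Then, on the tilted source $P$, every binary HMM $H$ with $N$ states satisfies
\[
\Loss(P,H)-\Loss(P,Q)\ \ge\ c\,\frac{j\log(R/j)}{m}.
\]
\end{lemma}

\begin{proof}
The hypotheses give $2D_j\le2D_R\le K\le e^m$. Hence $\log|\mathcal Z|\le Cm$, the mean block length is at most $Cm$, and $\log|\Omega_n|\le Cm$ for $n<2m$. Call $n$ \emph{tilted} if $m\le n<2m$. Since $(1-1/m)^m\in[1/4,1/e]$, the tilted values have total probability $\tau\ge3/16$. For tilted $n$, \eqref{eq:gap} gives
\begin{equation}
\label{eq:norm}
\E x^R\ge\frac1{D_R}-e^{-m}\ge\frac1{2D_R},\qquad\text{so}\qquad g_n\le2D_Rx^R .
\end{equation}
Define the \emph{gain} of a model as its expected log-likelihood on one block of $P$, minus that of the reference law $p_n/|\Omega_n|$.

We first bound the gain of $Q$ from below. By \eqref{eq:density}, its conditional gain is at least $-\log2$ for every $n$. For tilted $n$, the inequality $\E[g_n\log g_n]\ge0$ gives $\E[g_n\log x^R]\ge\log\E x^R$. Using \eqref{eq:density}, \eqref{eq:norm}, $D_j\ge(D/j)^j$ and $D_R\le(2eD/R)^R$, the conditional gain is at least
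\[
\log\frac{D_j}{4}-\frac jR\log(2D_R)\ \ge\ j\log\frac{R}{2ej}-\log8 .
\]

We next bound the gain of $H$ from above. Let $H_n$ be the probability that $H$ gives to the blocks with $n$ gates, and let $h_n$ be the conditional density. If some $H_n$ vanishes, the gain is $-\infty$. Otherwise it equals
\[
\sum_np_n\log\frac{H_n}{p_n}+\sum_np_n\,\E[g_n\log h_n].
\]
The blocks are prefix-free, so $\sum_nH_n\le1$ and the first sum is at most zero. For untilted $n$, Jensen's inequality gives $\E\log h_n\le0$. For tilted $n$, take $h'$ from Lemma~\ref{lem:noboost}. Since $h_n\le|\Omega_n|$,
\[
\log h_n\le\log(1+h')+\mathbf 1\{h'\ne h_n\}\log|\Omega_n| .
\]
By \eqref{eq:norm} and Lemma~\ref{lem:noboost}, $\E[g_nh']\le2(1-j/(2D))^{-2D}\le2e^{2j}$. For large $C_1$, Jensen's inequality then gives
\[
\E[g_n\log h_n]\le\log(1+2e^{2j})+2D_R\,\frac{qN^2}{K}\,Cm\le2j+3 .
\]

The gain of $Q$ thus exceeds that of every $N$-state edge-emitting HMM by at least
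\[
\tau\Bigl(j\log\frac R{2ej}-\log8-2j-3\Bigr)-\log2 .
\]
For large $C_1$ this is at least $cj\log(R/j)$. Lemma~\ref{lem:renewal} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:upper} gives the upper bound. For the lower bound it suffices to treat $s=2$. Indeed, a binary HQMM is an HQMM on $s$ letters, and merging the unused letters of an HMM into the letter $0$ cannot lower the likelihood of a binary word. We show that $\log N_2(d,\varepsilon)\ge c\,\Psi(d,\varepsilon)$.

\emph{The range $1/d\le\varepsilon\le\varepsilon_0$.}
Let $\kappa=\lfloor c_1/\varepsilon\rfloor$, where the small constant $c_1$ is fixed below. We choose $\varepsilon_0$ afterwards, so that $\kappa$ is as large as needed. Put $C_2=3C_0$, and choose $j$ and $D$ as follows.
\begin{itemize}
\item If $d<\kappa^{C_2}$, let $j=1$ and let $D$ be the largest power of two with $C_0D\le d$.
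\item If $d\ge\kappa^{C_2}$, let $j=\lfloor\log d/(C_2\log\kappa)\rfloor$ and let $D$ be the power of two in $[j\kappa^2,2j\kappa^2)$. Then $D_j^{C_0}\le(4e\kappa^2)^{C_0j}\le\kappa^{C_2j}\le d$.
\end{itemize}
In both cases $\dim Q\le d$ by \eqref{eq:dim}, and $D/j\le\kappa^{C_2}$. Put $k=j\kappa$ and $M=D/k$. In the first case, $M\ge d\varepsilon/(2C_0c_1)\ge1000\,d\varepsilon$ if $c_1$ is small. In the second case, $M\ge\kappa$ and $k\log M\ge\kappa\log d/(2C_2)$. So in both cases
\begin{equation}
\label{eq:size}
M\ge1000,\qquad k\log M\ge c\,c_1\Psi(d,\varepsilon).
\end{equation}

Take $(L,K,\theta)$ from Lemma~\ref{lem:admissible}(a), and set
\[
R=\lfloor k/100\rfloor,\qquad q=\Bigl\lceil\frac{16\log(2D/j)}{\log M}\Bigr\rceil .
\]
Then $C_1j\le R\le D$ and $\theta^{q/2}\le j/(2D)$. Since $M\le D/j\le\kappa^{C_2}$, we have $q\le C\log\kappa$ and $m=qL\le Ck\log\kappa$. For large $\kappa$,
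\[
D_R\le(200eM)^{k/100}\le M^{k/50},\qquad C_1qm\le Ck^3\le M^{k/50}.
\]
The last hypothesis of Lemma~\ref{lem:advantage} therefore holds for all $N\le M^{k/25}$, because $\frac2{25}+\frac2{50}<\frac18$. The lemma gives an advantage of at least
\[
\frac{c\,j\log(\kappa/200)}{k\log\kappa}\ \ge\ \frac{c_2}{\kappa},
\]
where $c_2>0$ does not depend on $c_1$. With $c_1<c_2$, the advantage exceeds $\varepsilon$. Hence $N_2(d,\varepsilon)>M^{k/25}$, and \eqref{eq:size} gives the claim.

\emph{The range $\varepsilon<1/d$.}
Let $j=1$ and let $D$ be the largest power of two with $C_0D\le d$. For $M\ge2$, take $(L,K,\theta)$ from Lemma~\ref{lem:admissible}(b), and set
\begin{equation}
\label{eq:fine}
q=\Bigl\lceil\frac{32M\log D}{c_0\log M}\Bigr\rceil,\qquad\text{so that}\qquad
\theta^{q/2}\le D^{-2},\qquad m=qL\le CMD\log D .
\end{equation}
Let $R=\lfloor\sqrt D/2\rfloor$. For $d\ge d_0$, uniformly in $M\ge2$,
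\[
C_1D_R\,qm\le CM^2D^{R+3}\le M^{c_0D/4}.
\]
Lemma~\ref{lem:advantage} therefore applies to all $N\le M^{c_0D/8}$. It gives an advantage of at least $c\log R/m\ge c_3/(Md)$, for an absolute constant $c_3\in(0,1]$.

If $d\varepsilon\le c_3^2/8$, take $M=c_3/(2d\varepsilon)$. Then $M\ge2$, $M^2\ge2/(d\varepsilon)$, and the advantage exceeds $\varepsilon$. Hence $\log N_2(d,\varepsilon)\ge(c_0D/8)\log M\ge c\,\Psi(d,\varepsilon)$.

If $c_3^2/8<d\varepsilon<1$, then $\Psi(d,\varepsilon)\le Cd$. Taking $d_0\ge1/\varepsilon_0$, the first range gives $\log N_2(d,\varepsilon)\ge\log N_2(d,1/d)\ge cd$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $\varepsilon=a/\gamma$ for a small constant $a$, and let $d\ge\max\{d_0,\gamma^2/a^2\}$. Then $\varepsilon\ge d^{-1/2}$, so $\Psi(d,\varepsilon)\ge\gamma\log d/(2a)$. For small $a$, Theorem~\ref{thm:main} gives $N_s(d,\varepsilon)>d^\gamma$, which is the lower bound.

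For the upper bound, note that $\Psi(d,\varepsilon)\le2\varepsilon^{-1}\log d$ when $1/d\le\varepsilon\le1$. Apply Proposition~\ref{prop:upper} with $\varepsilon=C\log s/\gamma$ if this is at most one. Otherwise use the trivial bound $G_s\le\log s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:realizable}}
\label{app:realizable}

\begin{proof}
Take $j=1$ and choose $D,L,K,\theta,q,m$ as in \eqref{eq:fine}. Let $P$ now be the stationary concatenation of blocks drawn from Algorithm~\ref{alg:model} itself. This process is ergodic. It is generated by the operations of $Q$, started from the average memory state at a fixed time. The $\phi_z$ form an orthonormal basis, so the conditional density on $\Omega_n$ is exactly
\[
g=\tfrac34+\tfrac14f,\qquad f=Dx .
\]

Let $m\le n<2m$. By \eqref{eq:gap}, $|\E f^i-D^i/D_i|\le D^4e^{-m}$ for $i\le4$. Since $m\ge D\log2$, we have $\E f^i\to i!$ as $D\to\infty$, uniformly in $M$ and $n$. For large $D$, it follows that $\E(f-1)^2\ge1/2$ and $\E(f-1)^4\le C$. H\"older's inequality gives $\E|f-1|\ge c$, and Pinsker's inequality gives $\E[g\log g]\ge c$.

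Now let $H$ have $N\le M^{c_0D/8}$ states. We may assume that it gives positive probability to the blocks with $n$ gates. Take $h$ and $h'$ from Lemma~\ref{lem:noboost} with $R=1$. Then
\[
\E[gh']\le\tfrac34+\tfrac14(1-D^{-2})^{-2D}\le1+C/D .
\]
We also have $g\le D$ and $\log h\le\log(h'+1/D)+\mathbf 1\{h'\ne h\}\log(D|\Omega_n|)$. By Jensen's inequality,
\[
\E[g\log h]\le\frac CD+D\,\frac{qN^2}{K}\,Cm\le\frac{C}{D}.
\]
The last step uses $N^2/K\le M^{-c_0D/4}$ and $qm\le CM^2D^3$.

For large $D$, we conclude that $\E[g\log(g/h)]\ge c$ whenever $m\le n<2m$. These values of $n$ have total probability at least $3/16$, and all other terms in the chain rule for relative entropy are nonnegative. Hence $\E[-\log H(\mathsf B)]\ge\E[-\log Q(\mathsf B)]+c$ for every such $H$. Lemma~\ref{lem:renewal} gives
\[
\Loss(P,H)-\Loss(P,Q)\ge\frac cm\ge\frac{c}{Md\log d}.
\]
The relative entropy rate equals $\Loss(P,H)$ minus the entropy rate of $P$. By Gibbs' inequality, that entropy rate is at most $\Loss(P,Q)$. Since $D\ge d/(2C_0)$, the theorem follows.
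\end{proof}

\end{document}
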